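# One Product, Two Theorems: Short Proofs for the Reconciled Polynomial Representation of Shallow and Deep Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the *reconciled polynomial machine* of Zhang, Cui and Gouza. Their main theorem writes every model on binary features as the inner product of a *feature kernel function* and a *variable reconciling function*. We derive it at full strength from one product identity. The proof is much simpler than the original, but it is a form of classical interpolation, and we do not claim that it beats the textbook proofs. The same product does simplify the known tools for their other principal claim, that deep networks need far fewer variables than shallow ones. We prove a precise version of that claim, with a short linear independence argument in place of real algebraic geometry.

## 1 Introduction

A learning problem asks us to recover an unknown mapping $g(\cdot;\theta):\mathcal X\to\mathcal Y$ from features to labels by fitting a model $f(\cdot;\mathbf w)$. To compare different models, it helps to write them all in one form. Zhang, Cui and Gouza [1] do so for binary features. Their main result, Theorem 1, expresses every mapping as a weighted sum of monomials. Their Theorem 4 then asserts that any mapping can be approximated by a deep network with $M$ variables or by a shallow network with $N$ variables, where $M\ll N$.

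The proof of the main result in [1] uses a Taylor series at the origin. That route does not cover every mapping. Already for the sigmoid neuron $1/(1+e^{-4x})$, the series has radius $\pi/4$ and diverges at $x=1$. The result itself is true and classical [2, 3]. It has short proofs by induction on the features, by solving a triangular system [4], and by interpolation with point indicators (see [3], or [5, §3.3] for a recent account).

In this paper, we work with the product $\prod_i(1-a_i-x_i)$, which is the point indicator up to sign. It gives the representation in two sentences, and its expansion gives the weights without a separate inversion step. **This falls short of a proof strictly simpler than all known ones:** the idea is that of interpolation, and only the bookkeeping is lighter.

The more substantial simplification concerns depth. The known capacity bound for shallow sigmoid networks on discrete inputs, due to Bartlett and Williamson [6], rests on sign-pattern estimates from real algebraic geometry [7]. We show that for approximation, a power of the same product makes those estimates unnecessary. Together with an explicit deep network, this gives a self-contained proof of the depth comparison. None of our proofs invokes a result of [1] or of the other cited works.

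## 2 Unified Representation of Learning Models

Let $d\ge1$, $\mathcal X=\{0,1\}^d$ and $\mathcal Y=\mathbb R$. For $S\subseteq[d]=\{1,\dots,d\}$, write $\mathbf x^S=\prod_{i\in S}x_i$, and let $\mathbf 1_S$ be the indicator vector of $S$. The number of ones in $\mathbf a\in\mathcal X$ is $|\mathbf a|$.

**Theorem 1.** *For every function $g:\mathcal X\times\mathbb R^{d_2}\to\mathbb R$, there are real weights $v_S(\theta)$ such that, for all $\mathbf x$ and $\theta$,*

$$g(\mathbf x;\theta)=\sum_{S\subseteq[d]}v_S(\theta)\,\mathbf x^S=\psi(\theta)^\top\kappa(\mathbf x),$$

*where $\kappa(\mathbf x)=[\mathbf x^S]_S$ and $\psi(\theta)=[v_S(\theta)]_S$ both have dimension $D=2^d$.*

This is Theorem 1 of [1], with each index list $i_1<\dots<i_n$ written as a set. No regularity is assumed in either argument.

**Proof.** For every $\mathbf x\in\mathcal X$,

$$g(\mathbf x;\theta)=\sum_{\mathbf a\in\mathcal X}(-1)^{|\mathbf a|}\,g(\mathbf a;\theta)\prod_{i=1}^d(1-a_i-x_i),\tag{1}$$

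because the product has a zero factor when $\mathbf a\ne\mathbf x$ and equals $(-1)^{|\mathbf a|}$ when $\mathbf a=\mathbf x$. Each $x_i$ occurs in just one factor, so multiplying out gives a weighted sum of the monomials $\mathbf x^S$. ∎

### 2.1 Weights and Approximation Error

The coefficient of $\mathbf x^S$ in the product in (1) is $(-1)^{|S|}\prod_{i\notin S}(1-a_i)$. Hence

$$v_S(\theta)=\sum_{A\subseteq S}(-1)^{|S|-|A|}\,g(\mathbf 1_A;\theta),\tag{2}$$

which is the usual Möbius formula. The weights are unique, since $2^d$ functions that span a space of dimension $2^d$ form a basis.

From now on we suppress $\theta$, write $v_S(g)$ for the weights of $g$, and measure error by $\|f-g\|=\max_{\mathbf x\in\mathcal X}|f(\mathbf x)-g(\mathbf x)|$. Applying (2) to $f-g$ gives

$$\|f-g\|\ge 2^{-|S|}\,|v_S(f)-v_S(g)|\qquad\text{for every }S\subseteq[d].\tag{3}$$

## 3 Approximation Analysis of Classic Models

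The classic models treated in [1] are linear models, factorization machines, and multi-view machines with $m$ views. They are polynomials of degree at most $1$, $2$ and $m$ respectively. A model of degree at most $k$ has $v_S(f)=0$ for $|S|>k$. Whatever its variables, (3) therefore gives

$$\|f-g\|\ge 2^{-|S|}|v_S(g)|\qquad\text{whenever }|S|>k.$$

For example, the parity function $g(\mathbf x)=|\mathbf x|\bmod 2$ has $|v_{[d]}(g)|=2^{d-1}$ by (2). Every model of degree below $d$ has error at least $1/2$ on it.

## 4 Approximation Analysis of Deep Models

Our networks are fully connected, with hidden activation $\sigma(t)=1/(1+e^{-t})$ and an affine output. All weights and biases count as variables, and they may be arbitrary real numbers. A *shallow* network has one hidden layer. With $m$ hidden neurons, it has $(d+2)m+1$ variables.

### 4.1 Representation of Neural Networks

Theorem 1 represents a network of any depth exactly, and (2) is its reconciling function. For the perceptron $\sigma(w_0+\sum_iw_ix_i)$, the weights are

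$$v_S=\sum_{A\subseteq S}(-1)^{|S|-|A|}\,\sigma\Big(w_0+\sum_{i\in A}w_i\Big).$$

These finite differences should replace the derivative recursion in [1, Theorem 2]. For $\sigma(4x)$, that recursion gives $\tfrac12+x$, which exceeds $1$ at $x=1$.

In the other direction, every monomial is a limit of single neurons on $\mathcal X$:

$$\mathbf x^S=\lim_{\lambda\to\infty}\sigma\Big(\lambda\Big(\sum_{i\in S}x_i-|S|+\tfrac12\Big)\Big).\tag{4}$$

### 4.2 Analysis of the Advantage of Depth

The argument for $M\ll N$ in [1] relies on a $2^d$-neuron lower bound for the product of $d$ real inputs [8]. By (4), that bound fails on binary inputs. Moreover, depth cannot save variables for every target, as a constant target shows. We therefore give both constructions for every target, and show that the shallow one is nearly optimal for almost every binary target. Rescaling the output lets us assume that labels lie in $[-1,1]$.

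**Theorem 2.** *Let $0<\epsilon\le 1/3$. Every function $g:\mathcal X\to[-1,1]$ can be approximated within $\epsilon$ by each of the following:*

1. *a deep network of width $40$ with $M=O(2^{d/2}\log(1/\epsilon))$ variables, where the implied constant is absolute;*
2. *a shallow network with $N=(d+2)2^d+1$ variables.*

*Moreover, for all but a fraction at most $2^{-2^{d-1}}$ of the functions $g:\mathcal X\to\{0,1\}$, every shallow network within $\epsilon$ of $g$ has more than $2^{d-1}/(2d+1)$ variables.*

For these typical targets, even the smallest shallow network has $M/N=O(d\,2^{-d/2}\log(1/\epsilon))$, which tends to zero with growing $d$. Thus $N$ is about the square of $M$. We do not obtain the exponential relation suggested in the proof in [1].

We need two lemmas, both proved in the Appendix.

**Lemma 1.** *At most $2^{(2d+1)N}$ functions $\mathcal X\to\{0,1\}$ can be approximated within $1/3$ by shallow networks with at most $N$ variables.*

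**Lemma 2.** *Let $\ell:\mathbb R^d\to\mathbb R^5$ be affine, and let $F_1,\dots,F_K:\mathbb R^5\to\mathbb R^5$ be polynomial maps of degree at most two. Each coordinate of $F_K\circ\dots\circ F_1\circ\ell$ can be approximated on $\mathcal X$ to any accuracy by a network with $K$ hidden layers of width $40$.*

Lemma 1 replaces the sign-pattern estimates. It uses the margin that approximation provides, whereas [6] and the recent bounds for explicit functions in [9] need no margin. Our deep network follows the bit-extraction method of [10, 11] and decodes by angle doubling, as in [12].

**Proof of Theorem 2.** Part 2 follows from Theorem 1 and (4), with one neuron per monomial. The last assertion is Lemma 1 with $N=2^{d-1}/(2d+1)$, since there are $2^{2^d}$ binary targets in all. It remains to prove part 1.

*Encoding.* Put $B=2^{\lceil d/2\rceil}$. Read the two halves of $\mathbf x$ as binary expansions of integers $p,q\in\{0,\dots,B-1\}$. Both are linear in $\mathbf x$. Regard $g$ as a table $g(p,q)$, with zeros in any unused entries, and write $g(p,q)=\cos(2\pi t_{pq})$ with $0\le t_{pq}\le\frac12$. Set

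$$r=\lceil\log_2(4\pi/\epsilon)\rceil,\qquad R=2^r,\qquad \alpha_p=\sum_{q=0}^{B-1}\lfloor Rt_{pq}\rfloor R^{-q-1}.$$

The fractional part of $R^q\alpha_p$ has the same first base-$R$ digit as $t_{pq}$, so the two differ by less than $1/R$.

Let $P(p)=\sum_{i<B}\beta_ip^i$ be the polynomial with $P(p)=\cos(2\pi\alpha_p)$ for $p=0,\dots,B-1$. Let $T(y)=2y^2-1$, and let $T^n$ denote its $n$-th iterate. Since $T(\cos t)=\cos 2t$,

$$|T^{rq}(P(p))-g(p,q)|=|\cos(2\pi R^q\alpha_p)-\cos(2\pi t_{pq})|\le 2\pi/R\le\epsilon/2.\tag{5}$$

*Decoding.* Start from the state $(p,q,y,h,b)=(p,q,0,0,1)$. Put $\lambda_j=1/\prod_{i\ne j}(j-i)$, with indices in $\{0,\dots,B-1\}$, and perform these updates.

- For $i=B-1,\dots,0$, set $y\leftarrow py+\beta_i$. This leaves $y=P(p)$.
- For $j=0,\dots,B-1$, set $(h,b)\leftarrow\big((q-j)h+\lambda_jby,\ (q-j)b\big)$, and then apply $y\leftarrow T(y)$ a total of $r$ times.

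At the start of round $j$ of the second loop, $b=\prod_{i<j}(q-i)$ and $y=T^{rj}(P(p))$. The term added to $h$ in that round is later multiplied by $\prod_{i>j}(q-i)$. So at the end,

$$h=\sum_{j=0}^{B-1}T^{rj}(P(p))\prod_{i\ne j}\frac{q-i}{j-i}=T^{rq}(P(p)).$$

There are $K=(r+2)B$ updates, each of degree at most two. By Lemma 2, a network with $K$ hidden layers of width $40$ approximates $h$ within $\epsilon/2$. By (5), it approximates $g$ within $\epsilon$. Its number of variables is

$$40(d+1)+1640(K-1)+41=O(2^{d/2}\log(1/\epsilon)).\qquad∎$$

## 5 Appendix

**Proof of Lemma 1.** The substitution $z=e^{-w}$ below comes from [6]. Counting patterns through linearly independent polynomials is the method of [13] for zero patterns, and taking powers to shrink off-diagonal entries is familiar from [14].

By adding idle neurons, we may assume that all the networks have the same number $m$ of neurons, with $n=(d+2)m+1\le N$. Substituting $z_{ji}=e^{-w_{ji}}$ gives

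$$f(\mathbf x;\omega)=u_0+\sum_{j=1}^m\frac{u_j}{1+z_{j0}\prod_{i=1}^d z_{ji}^{x_i}},\qquad \omega=(u,z)\in\mathbb R^n.$$

Let $Q_{\mathbf x}(\omega)$ be the product of the $m$ denominators. It is positive for every network. Both $Q_{\mathbf x}$ and $Q_{\mathbf x}f(\mathbf x;\cdot)$ are polynomials of degree at most one in each coordinate of $\omega$.

Let $G$ be the set of binary functions that can be approximated within $1/3$, and put $k=d+1$. For $s\in G$, form the analogue of the product in (1):

$$H_s(\omega)=\prod_{\mathbf x\in\mathcal X}\Big[Q_{\mathbf x}(\omega)\big(1-s(\mathbf x)-f(\mathbf x;\omega)\big)\Big]^k.$$

These polynomials have degree at most $k2^d$ in each coordinate. They therefore lie in a space of dimension $(k2^d+1)^n\le2^{(2d+1)N}$, and it suffices to prove that they are linearly independent.

For $t\in G$, let $\omega_t$ describe a network within $1/3$ of $t$. The quantity $|1-s(\mathbf x)-f(\mathbf x;\omega_t)|$ is at least $2/3$ if $s(\mathbf x)=t(\mathbf x)$, and at most $1/3$ otherwise. So $H_t(\omega_t)\ne0$, and each point where $s$ differs from $t$ shrinks the absolute value of the product by a factor of at least $2^k$. Hence

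$$\sum_{s\ne t}\frac{|H_s(\omega_t)|}{|H_t(\omega_t)|}\le(1+2^{-k})^{2^d}-1\le\sqrt e-1<1.$$

If $\sum_sc_sH_s=0$, choose $t$ with $|c_t|$ largest and evaluate at $\omega_t$. This gives $|c_t|\le(\sqrt e-1)|c_t|$, so every coefficient is zero. ∎

**Proof of Lemma 2.** We use the squaring gate of [15], with a bias. Every polynomial of degree at most two in $z_1,\dots,z_5$ is a linear combination of $1$ and the twenty squares $z_i^2$, $(z_i+1)^2$ and $(z_i+z_j)^2$ for $i<j$. Since $\sigma''(1)\ne0$, Taylor's formula gives

$$t^2=\lim_{\eta\to0}\frac{\sigma(1+\eta t)+\sigma(1-\eta t)-2\sigma(1)}{\eta^2\sigma''(1)},$$

uniformly on bounded sets. Thus each $F_i$ is a limit, uniformly on bounded sets, of maps made of $40$ neurons between two affine maps. Since the $F_i$ are continuous, the compositions of these approximations converge on the finite set $\ell(\mathcal X)$. Merging adjacent affine maps gives the required network. ∎
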